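# Regret-Optimal LQR Control Beyond Bounded Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon LQR control with the clairvoyant controller as a benchmark. The regret is a sum of non-negative per-step terms, and we seek the causal controller with the least gain from the $\ell_p$ norm of the disturbance to the $\ell_q$ norm of their square roots. For $p=q=2$, Sabag, Lale, Goel and Hassibi showed that this gain is a Hankel norm and is attained by the LQR law plus a linear filter. We show that this is the only pair of exponents for which, up to plant-independent constants, a filter is needed and a linear one suffices. For every $p=q\notin\{1,2,\infty\}$, nonlinear controllers outperform all linear ones by an unbounded factor, already with a scalar input and a scalar disturbance. We characterize the optimal gain by a nonlinear Nehari theorem: up to a factor depending only on $p$, it equals a square-function norm of the shifted Hankel operators. For plants with memory $N$, its largest ratio to the Hankel norm has the exact order $\sqrt{\log N}$. We also give an explicit controller, built from the regret-optimal filter, dead zones and saturations, that achieves an unbounded advantage over linear control for all these $p$ simultaneously.

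## I. Introduction

Regret-optimal control measures a causal controller against the controller that knows the entire disturbance in advance. For the LQR problem, Sabag, Lale, Goel and Hassibi [1] solved this problem through Nehari's theorem [2]. The optimal regret is a squared Hankel norm, and it is attained by adding a linear filter to the LQR state feedback. To prove that no other controller does better, they formulated a *nonlinear* Nehari problem and showed that it has the same value as the linear one.

Energy enters this formulation twice. It bounds the disturbance, and it aggregates the controller's mistakes, since the regret is the sum over time of the squared deviations from the clairvoyant action [3]. A designer who expects impulsive disturbances, or who minds one large mistake more than many small ones, would use other exponents. The plant, the LQR cost and the benchmark would stay the same. We therefore ask:

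*Is the regret-optimal controller linear because of the plant and the cost, or only because signals are measured by their energy?*

Work following [1] has treated pointwise disturbance bounds [4], distributional uncertainty [5], preview [6] and finite-state systems [7]. In robust control, nonlinear controllers do not improve the optimal $\ell_2$ gain [8]. For the $\ell_\infty$ gain, differentiable ones do not help [9], while Stoorvogel [10] gave an example in which a nonlinear controller is strictly better. Operator theory has considered the relation between the Hankel norm on $\ell_p$ and approximation by causal *linear* operators; see [11] and its references. We know of no earlier characterization of the nonlinear value for $p\notin\{1,2,\infty\}$, and of no unbounded separation between it and the linear value.

We provide both. The lower bound in [1] uses an adversary who surprises the controller once. For $p\ne2$, the adversary gains by superposing many surprises with independent signs, and we prove that this strategy is optimal up to a constant. The characterization lets us compare the optimal controller with linear controllers and with the Hankel bound. The minimax step of the proof follows a method from online learning [12], where it has also been combined with Burkholder's inequalities [13].

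Section II formulates the problem and Section III states the results. Section IV works out an example. The proofs are in Section V, and Section VI concludes.

## II. The Setting and Problem Formulation

### A. Notation

The Euclidean norm is $|\cdot|$, and $\|w\|_p$ is the $\ell_p$ norm of $(|w_t|)_{t\in\mathbb Z}$. We write $w_{<t}$ for the past of $w$, and $\mathbf 1_{\le k},\mathbf 1_{\ge k}$ for truncations in time. For $1<p<\infty$, let
$$p'=\frac p{p-1},\qquad \theta=\Big|1-\frac2p\Big|,\qquad \beta=\max(p,p')-1 .$$
The square function of a finite family of signals $f=(f^k)$ is
$$S(f)_t=\Big(\sum_k|f^k_t|^2\Big)^{1/2}.$$
The symbols $c_p,C_p$ denote positive constants that depend only on $p$.

### B. The state-space setting

The plant is
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in\mathbb R^d$ and $(A,B_u)$ stabilizable. The stage cost is $x_t^*Qx_t+u_t^*Ru_t$, with $Q,R\succ0$. Disturbances have finite but arbitrary support in $\mathbb Z$, and the plant is initially at rest. Let $P$ be the stabilizing solution of the LQR Riccati equation, and put
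$$H=R+B_u^*PB_u,\qquad K_{\rm lqr}=H^{-1}B_u^*PA,\qquad A_K=A-B_uK_{\rm lqr}.$$

Let $V_t(x)$ be the least cost-to-go from state $x$ at time $t$ when $w$ is known. The *per-step regret* is
$$r_t=x_t^*Qx_t+u_t^*Ru_t+V_{t+1}(x_{t+1})-V_t(x_t).$$
Its sum telescopes to the regret of [1]. A standard calculation (see [3] and the Appendix) gives
$$r_t=|v_t-(Tw)_t|^2, \tag{1}$$
where
$$v_t=H^{1/2}(u_t+K_{\rm lqr}x_t),\qquad (Tw)_t=\sum_{i\ge0}T_iw_{t+i},\qquad T_i=-H^{-1/2}B_u^*(A_K^*)^iPB_w .$$
We assume $T\ne0$. The plant has *memory* $N$ if $T_i=0$ for $i\ge N$.

### C. The problem in operator form

Choosing $u$ strictly causally is equivalent to choosing $v$ strictly causally. A *policy* is therefore any rule $v_t=\pi_t(w_{<t})$, and the LQR law is $\pi=0$. The *gain* of $\pi$ is the least $\gamma$ such that
$$\|\pi(w)-Tw\|_q\le\gamma\|w\|_p\quad\text{for all }w .$$
For $p=q=2$, the squared gain is the worst-case ratio of regret to energy, as in the proof of [1, Th. 3].

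**Problem 1.** For $1\le p\le q\le\infty$, find the least gain $\gamma_{\rm opt}$ over all policies.

Let $\gamma_{\rm lin}$ be the infimum of the gain over linear, possibly time-varying, policies. Let $\gamma_{\rm lqr}=\|T\|_{p\to q}$ be the gain of the LQR law. The Hankel operators
$$\Gamma_k=\mathbf 1_{\le k}\,T\,\mathbf 1_{\ge k}$$
are shifts of one another, and we denote their common $\ell_p\to\ell_q$ norm by $\gamma_{\rm H}$.

A policy of finite gain has $\pi(0)=0$. If $w$ vanishes before time $k$, such a policy has $v_t=0$ for $t\le k$. Hence
$$\gamma_{\rm H}\le\gamma_{\rm opt}\le\gamma_{\rm lin}\le\gamma_{\rm lqr}. \tag{2}$$

### D. Two known results

For $p=q=2$, the first three quantities in (2) equal
$$\sigma=\lambda_{\max}(Z\Pi)^{1/2},$$
where $Z=A_KZA_K^*+B_uH^{-1}B_u^*$ and $\Pi=A_K^*\Pi A_K+PB_wB_w^*P$. A strictly causal, linear time-invariant filter $L$ of order $n$ satisfies [1, Ths. 3 and 4]
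$$\|Lw-Tw\|_2\le\sigma\|w\|_2 . \tag{3}$$

We also use Burkholder's inequality [14]. Let $(D_k)$ be a finite martingale difference sequence in a Hilbert space, whose first term need not be centered. For $1<p<\infty$,
$$\beta^{-p}\,\mathbb E\Big(\sum_k|D_k|^2\Big)^{p/2}\le\mathbb E\Big|\sum_kD_k\Big|^p\le\beta^p\,\mathbb E\Big(\sum_k|D_k|^2\Big)^{p/2}. \tag{4}$$

## III. Main Results

In Sections III-A and III-B we take $1<p=q<\infty$. The remaining exponents are treated in Section III-C.

### A. A nonlinear Nehari theorem

Let $\rho_p$ be the least constant such that
$$\big\|S\big((\Gamma_kf^k)_k\big)\big\|_p\le\rho_p\,\|S(f)\|_p \tag{5}$$
for every family $(f^k)_{k\in\mathbb Z}$ of disturbances, finitely many of which are nonzero. Inequalities of this form are known in harmonic analysis as R-bounds [15].

**Theorem 1 (Nonlinear Nehari theorem).** *For every plant,*
$$\beta^{-2}\rho_p\le\gamma_{\rm opt}\le\beta^{2}\rho_p .$$
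*The gain $\gamma_{\rm opt}$ is attained by a time-invariant policy.*

The constants do not depend on $n$, $m$, $d$ or any stability margin. At $p=2$ we have $\beta=1$ and $\rho_2=\gamma_{\rm H}$, so the theorem recovers the value in [1] exactly. The next two theorems show that, for every other $p$, the optimal gain separates from both of its neighbors in (2).

**Theorem 2 (Suboptimality of linear controllers).** *Let $p\ne2$ and $\varepsilon>0$. There are a constant $c=c(p,\varepsilon)>0$ and plants with $m=d=1$, $Q=I$, $R=1$, arbitrarily large state dimension $n$ and memory $n$, such that*
$$\gamma_{\rm lin}\ge c\,\gamma_{\rm lqr}\qquad\text{and}\qquad\gamma_{\rm lin}\ge c\,(\log n)^{1-\theta/2-\varepsilon}\,\gamma_{\rm opt}.$$
*Conversely, every plant of memory $N$ satisfies $\gamma_{\rm lqr}\le(\lceil\log_2N\rceil+2)\,\gamma_{\rm H}$.*

On these plants, linear controllers improve on LQR by at most a constant factor, and nonlinear ones improve on it without bound. The exponent $1-\theta/2$ always exceeds $1/2$. As $p\to2$ it tends to $1$, the largest value that the converse allows, although there is no gap at $p=2$ itself.

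**Theorem 3 (Accuracy of the Hankel formula).** *Every plant of memory $N$ satisfies*
$$\gamma_{\rm opt}\le\beta^4\sqrt{2\lceil\log_2N\rceil+1}\;\gamma_{\rm H}.$$
*For every $p\neq2$ and $N\ge2$, some plant of memory $N$ satisfies $\gamma_{\rm opt}\ge c_p\sqrt{\log N}\,\gamma_{\rm H}$.*

### B. An explicit controller

The policy of Theorem 1 is defined through infinitely many convex constraints. The following one uses only the filter $L$ and static nonlinearities.

Let $\kappa=\sum_i\|T_i\|$. Let $\operatorname{sat}_a$ be the projection onto the Euclidean ball of radius $a$, and let $\operatorname{dz}_a(y)=y-\operatorname{sat}_a(y)$ be the corresponding dead zone. Sort the disturbance by amplitude:
$$w^j_t=\begin{cases}w_t,&2^{j-1}<|w_t|\le2^j,\\0,&\text{otherwise,}\end{cases}\qquad j\in\mathbb Z .$$

**Theorem 4 (Saturated regret-optimal control).** *The strictly causal controller*
$$u_t=-K_{\rm lqr}x_t+H^{-1/2}\sum_j\operatorname{sat}_{2^j\kappa}\Big(\operatorname{dz}_{2^j\sigma^2/\kappa}\big((Lw^j)_t\big)\Big) \tag{6}$$
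*has gain at most $C_p\,\sigma^{1-\theta}\kappa^{\theta}$, simultaneously for all $p\in(1,\infty)\setminus\{2\}$.*

The controller runs one copy of $L$ for each amplitude octave that the disturbance has visited. Splitting by amplitude is the usual device of real interpolation [16], and it was used to blend linear controllers in [17]. The advantage of thresholding over linear rules is familiar from statistics [18].

### C. The other exponents

**Proposition 1.** *If $p=1$ or $q=\infty$, then $\gamma_{\rm lqr}=\gamma_{\rm H}$. If $1<p<q<\infty$, then $\gamma_{\rm lqr}\le(1-2^{1/q-1/p})^{-1}\gamma_{\rm H}$.*

The second statement follows from the argument of Christ and Kiselev [19]. Together with the example in Section IV, the results above give a complete classification, in which "bounded" means bounded over all plants.

| Exponents | $\gamma_{\rm opt}/\gamma_{\rm H}$ | $\gamma_{\rm lin}/\gamma_{\rm opt}$ | $\gamma_{\rm lqr}/\gamma_{\rm opt}$ |
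|---|---|---|---|
| $p<q$, or $p=q\in\{1,\infty\}$ | bounded | bounded | bounded |
| $p=q=2$ | $1$ | $1$ | unbounded |
| all other $p=q$ | unbounded | unbounded | unbounded |

## IV. An Example

All our plants are delay lines in which the disturbance enters at several taps.

**Lemma 1 (Realization).** *Any $m\times d$ matrices $T_0,\dots,T_{N-1}$ are the coefficients of a controllable plant with memory $N$, $n=mN$, $Q=I$ and $R=I$.*

The proof is in the Appendix. Consider the plant with $m=d=1$, $n=2^J$ and
$$(Tw)_t=w_{t+1}+w_{t+2}+w_{t+4}+\dots+w_{t+2^{J-1}} . \tag{7}$$

### A. Comparison of the controllers

Since the coefficients are non-negative, $\gamma_{\rm lqr}=\kappa=J$ for all $p=q$.

To bound $\sigma$, split the Hankel matrix $(T_{a+b})_{a,b\ge0}$ into its parts $a\ge b$ and $a<b$. The first has at most two ones in each row, and the second has at most one in each column. No row or column has more than $J$ ones. The Schur test gives
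$$\sigma\le\sqrt{2J}+\sqrt J\le3\sqrt J.$$
The first row and the first column each contain $J$ ones, so
$$\gamma_{\rm H}\ge\max(J^{1/p},J^{1/p'})=J^{(1+\theta)/2}.$$

Combining these bounds with Theorem 4 and with Lemma 3 below yields, for $p\notin\{1,2,\infty\}$,
$$J^{(1+\theta)/2}\le\gamma_{\rm opt}\le C_pJ^{(1+\theta)/2},\qquad \theta J/4\le\gamma_{\rm lin}\le J .$$
Thus the single controller (6) has the optimal order for all these $p$, and no linear controller has it for any of them.

### B. Total regret and peak regret

The separation also matters when the total regret of [1] is the main objective. Suppose a linear policy for (7) has $\ell_2$ gain at most $g<J/8$ and $\ell_\infty$ gain $g_\infty$. By the Riesz–Thorin theorem and the bound above,
$$\theta J/4\le g^{1-\theta}g_\infty^\theta\qquad\text{for all }\theta\in(0,1).$$
Taking $\theta=8g/J$ gives
$$g_\infty\ge g\,2^{J/(8g)} .$$
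Hence every linear controller whose total regret is within a fixed factor of the optimum has $g_\infty\ge 2^{\Omega(\sqrt J)}$. The LQR law has $g_\infty=J$.

Now suppose it is known that $\|w\|_\infty\le1$, and use $v_t=\operatorname{sat}_\kappa((Lw)_t)$. Since $|(Tw)_t|\le\kappa$, saturation increases no per-step regret. This controller keeps the guarantee (3), and its peak error is at most $2J$.

## V. Proofs

### A. The nonlinear Nehari theorem (Theorem 1)

A *scenario* is a random disturbance $W$ that takes finitely many values. Its prediction error from time $t$ onward is
$$\mathcal B_t(W)=\sum_{s\ge t}\ \inf_g\ \mathbb E\,|g(W_{<s})-(TW)_s|^p ,$$
where the infimum is over all functions $g$. Only finitely many terms are nonzero. Each is an infimum of linear functions of the law of $W$, so $\mathcal B_t$ is concave in that law.

**Lemma 2.** *A policy with gain at most $\gamma$ exists if and only if every scenario that vanishes before time $0$ satisfies*
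$$\mathbb E\sum_{s<0}|(TW)_s|^p+\mathcal B_0(W)\le\gamma^p\,\mathbb E\|W\|_p^p . \tag{8}$$
*The policy can then be chosen time-invariant.*

*Proof.* A policy with gain at most $\gamma$ plays $v_s=0$ for $s<0$ on such a scenario. Taking expectations in its guarantee gives (8).

Conversely, assume (8). Let $w$ vanish before $t_0$, and set $v_s=0$ for $s<t_0$. Suppose $t\ge t_0$ and $v_{<t}$ has been chosen. Call a scenario *consistent at $t$* if $W_{<t}=w_{<t}$. For such a scenario and $a\in\mathbb R^m$, define
$$\Phi_t(a,W)=\mathbb E\Big[\sum_{s<t}|v_s-(TW)_s|^p+|a-(TW)_t|^p-\gamma^p\|W\|_p^p\Big]+\mathcal B_{t+1}(W).$$
We maintain the property
$$\min_a\Phi_t(a,W)\le0\quad\text{for every $W$ consistent at $t$.} \tag{9}$$
At $t=t_0$, this is a shift of (8).

Assume (9) at time $t$. Each set $\{a:\Phi_t(a,W)\le0\}$ is compact and convex. Take consistent scenarios $W^1,\dots,W^k$, and a closed ball containing all values of the $(TW^i)_t$. For a probability vector $\lambda$, let $W^\lambda$ be the corresponding mixture. Concavity gives
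$$\sum_i\lambda_i\Phi_t(a,W^i)\le\Phi_t(a,W^\lambda).$$
By (9), the right side is non-positive for some $a$. We may take $a$ in the ball, because projecting onto the ball does not increase the distance to any of its points. The minimax theorem, applied on the ball and the simplex, now gives one $a$ with $\Phi_t(a,W^i)\le0$ for all $i$. By compactness, the convex set
$$\mathcal A_t=\{a:\Phi_t(a,W)\le0\text{ for every $W$ consistent at $t$}\}$$
is nonempty. Let $v_t$ be its element of least norm.

If $W$ is consistent at $t+1$, then $W_{<t+1}$ is deterministic. Therefore
$$\min_a\Phi_{t+1}(a,W)=\Phi_t(v_t,W)\le0,$$
which is (9) at time $t+1$.

While $w_{<t}=0$, the scenario $W=0$ forces $v_t=0$. The rule is thus independent of $t_0$, strictly causal and time-invariant. Finally, the deterministic scenario $W=w$ gives
$$\sum_{s\le t}|v_s-(Tw)_s|^p\le\gamma^p\|w\|_p^p\qquad\text{for every }t. \qquad\blacksquare$$

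*Proof of Theorem 1.* The set of $\gamma$ that satisfy (8) is closed, so the optimum is attained by a time-invariant policy.

For the upper bound, let $W$ be a scenario that vanishes before time $0$. Put
$$D^{-1}=\mathbb EW,\qquad D^k=\mathbb E[W\mid W_{\le k}]-\mathbb E[W\mid W_{<k}]\quad(k\ge0).$$
Then $W=\sum_kD^k$ is a finite sum, and $D^k$ vanishes before time $k$. The signal $Y=\sum_k\Gamma_kD^k$ therefore satisfies
$$Y_s=\sum_{k\ge s}(TD^k)_s=\begin{cases}(TW)_s,&s<0,\\(TW)_s-\mathbb E[(TW)_s\mid W_{<s}],&s\ge0 .\end{cases}$$
So the left side of (8) is at most $\mathbb E\|Y\|_p^p$.

For each $s$, both $(D^k_s)_k$ and $((\Gamma_kD^k)_s)_k$ are martingale difference sequences. Apply (4) at each $s$, then (5) to each realization, then (4) again:
$$\mathbb E\|Y\|_p^p\le\beta^p\,\mathbb E\|S((\Gamma_kD^k)_k)\|_p^p\le\beta^p\rho_p^p\,\mathbb E\|S(D)\|_p^p\le\beta^{2p}\rho_p^p\,\mathbb E\|W\|_p^p .$$
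Lemma 2 gives $\gamma_{\rm opt}\le\beta^2\rho_p$.

For the lower bound, take a family $(f^k)$. Replacing $f^k$ by $\mathbf 1_{\ge k}f^k$ preserves the left side of (5) and does not increase the right side. So assume that $f^k$ vanishes before $k$.

Let $W=\sum_k\epsilon_kf^k$, with independent uniform signs. Under any policy, the error at time $t$ is $X_t-X'_t$, where $X_t$ depends only on $(\epsilon_k)_{k<t}$ and
$$X'_t=\sum_{k\ge t}\epsilon_k(Tf^k)_t=\sum_k\epsilon_k(\Gamma_kf^k)_t .$$
Since $X'_t$ is symmetric and independent of $X_t$, convexity gives $\mathbb E|X_t-X'_t|^p\ge\mathbb E|X'_t|^p$. Using (4) twice,
$$\beta^{-p}\|S((\Gamma_kf^k)_k)\|_p^p\le\gamma_{\rm opt}^p\,\mathbb E\|W\|_p^p\le\gamma_{\rm opt}^p\,\beta^p\|S(f)\|_p^p .\qquad\blacksquare$$

### B. Suboptimality of linear controllers (Theorem 2)

Fix positive integers $J$ and $h\le M$, and put $\nu=\binom Mh$ and $\Lambda_j=2^{jM}$. For $0\le j<J$, let $\mathcal S_j$ be the set of integers whose binary expansion has exactly $h$ ones, all in positions $jM,\dots,(j+1)M-1$. This set consists of $\nu$ multiples of $\Lambda_j$ in $[\Lambda_j,\Lambda_{j+1})$. Define
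$$(Tw)_t=\sum_{j=0}^{J-1}\frac1\nu\sum_{i\in\mathcal S_j}w_{t+i}. \tag{10}$$
By Lemma 1, this operator comes from a plant with $n=2^{JM}$. It has $\gamma_{\rm lqr}=J$. The case $M=h=1$ is (7).

**Lemma 3.** *For the plant (10) and $p\ne2$, we have $\gamma_{\rm lin}\ge(\theta/4)^hJ$.*

*Proof.* The test signals are modeled on Riesz products. We first define a random pair $a=(a_0,a_1)$, $b=(b_0,b_1)$. Let $\alpha=4/5$ if $p>2$, and $\alpha=1/5$ if $p<2$. With probability $\lambda=(1+\frac452^{-\theta})^{-1}\ge\frac59$, take
$$a=(\alpha^{1/p},(1-\alpha)^{1/p}),\qquad b=(\alpha^{1/p'},(1-\alpha)^{1/p'}).$$
Otherwise take $a=2^{-1/p}(1,-1)$ and $b=2^{-1/p'}(1,-1)$. In both cases $\|a\|_p=\|b\|_{p'}=\langle a,b\rangle=1$.

In the first case, $b_0a_1=\frac252^\theta$ and $b_1a_0=\frac252^{-\theta}$. In the second, both products equal $-\frac12$. Hence the numbers $G_{ij}=\mathbb E\,b_ia_j$ are non-negative, and
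$$G_{00}+G_{11}=1,\qquad G_{10}=0,\qquad G_{01}=\tfrac25\lambda(2^\theta-2^{-\theta})\ge\theta/4 .$$

Take independent copies $(a^l,b^l)$ for $0\le l<JM$. Write $t(l)$ for the $l$-th binary digit of $t$. Define two signals supported on $[0,n)$ by
$$w_s=\prod_la^l_{s(l)},\qquad y_t=\prod_lb^l_{t(l)} .$$
Then $\|w\|_p=\|y\|_{p'}=1$ and $\mathbb E\,y_tw_s=\prod_lG_{t(l)s(l)}\ge0$.

If $s<t$, some digit has $t(l)=1$ and $s(l)=0$, so $\mathbb E\,y_tw_s=0$. Consequently $\mathbb E\langle y,\pi(w)\rangle=0$ for every linear policy $\pi$.

For a lag $i\in\mathcal S_j$, sum $\mathbb E\,y_tw_{t+i}$ over those $t$ whose digits vanish wherever $i$ has a one. The sum equals $G_{01}^h(G_{00}+G_{11})^{JM-h}=G_{01}^h$, and all other terms are non-negative. Therefore
$$\mathbb E\langle y,Tw-\pi(w)\rangle\ge JG_{01}^h.$$
By Hölder's inequality, the left side is at most the gain of $\pi$. $\blacksquare$

**Lemma 4.** *For the plant (10), we have $\rho_p\le J^{\theta/2}+2J\nu^{-(1-\theta)/2}$.*

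*Proof.* The number $\rho_p$ is the norm on $\ell_p(\mathbb Z;\ell_2)$ of the operator
$$(\mathcal Gf)^k_t=\sum_{s:\ t\le k\le s}T_{s-t}f^k_s ,$$
where $k$ indexes the $\ell_2$ coordinate. Divide the triples $t\le k\le s$ with $s-t\in\mathcal S_j$ into three classes:

- (a) $k-t<\Lambda_j$;
- (b) $k-t\ge\Lambda_j$ and $s-k<\Lambda_j$;
- (c) both $k-t$ and $s-k$ lie in $[\Lambda_j,\Lambda_{j+1})$.

This gives $\mathcal G=\sum_j(\mathcal G^a_j+\mathcal G^b_j+\mathcal G^c_j)$. Each piece is an average of shifts followed by coordinate projections. It therefore has norm at most $1$ on $\ell_r(\ell_2)$ for $1\le r\le\infty$. For $r=2$, its norm is the supremum over $k$ of the norms of the corresponding scalar matrices in $(t,s)$.

Fix $k$. In class (a), the conditions $t\equiv s\pmod{\Lambda_j}$ and $k-\Lambda_j<t\le k$ determine $t$ from $s$. So column sums are at most $1/\nu$, while row sums are at most $1$. The Schur test bounds the norm for $r=2$ by $\nu^{-1/2}$. The same holds in class (b), with rows and columns exchanged. By the Riesz–Thorin theorem for Hilbert-valued sequences [16], each of these $2J$ pieces has norm at most $\nu^{-(1-\theta)/2}$ for $r=p$.

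Now consider $\mathcal C=\sum_j\mathcal G_j^c$. Different $j$ use disjoint sets of output coordinates $(t,k)$, and disjoint sets of input coordinates $(s,k)$. Thus $\mathcal C$ has norm at most $1$ for $r=2$. For $r=\infty$, orthogonality of the outputs at each $t$ gives the bound $\sqrt J$. For $r=1$, the Cauchy–Schwarz inequality applied to the $J$ orthogonal parts of each input $f_s$ also gives $\sqrt J$. Interpolation gives $J^{\theta/2}$ for $r=p$. $\blacksquare$

*Proof of Theorem 2.* Let $\mu=2/(1-\theta)$. Fix $h$ and take $M=h\lceil J^{\mu/h}\rceil$. Then $\nu\ge(M/h)^h\ge J^\mu$, so Lemma 4 and Theorem 1 give
$$\gamma_{\rm opt}\le3\beta^2J^{\theta/2}.$$
Lemma 3 gives $\gamma_{\rm lin}\ge(\theta/4)^hJ=(\theta/4)^h\gamma_{\rm lqr}$. Also $\log_2n=JM\le2hJ^{1+\mu/h}$. Hence
$$\gamma_{\rm lin}/\gamma_{\rm opt}\ge c(p,h)\,(\log n)^{(1-\theta/2)/(1+\mu/h)} .$$
Choose $h\ge\mu/\varepsilon$ and let $J\to\infty$.

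For the converse, let $l=\lceil\log_2N\rceil$. Divide the entries $(t,s)$ with $0\le s-t<N$ into $l+2$ classes:

- those with $t=s$;
- for each $1\le i\le l$, those whose smallest common dyadic interval has length $2^i$;
- those with $t$ and $s$ in consecutive dyadic intervals of length $2^l$.

Each class consists of submatrices of operators $\Gamma_k$, with pairwise disjoint rows and pairwise disjoint columns. Its norm on $\ell_p$ is therefore at most $\gamma_{\rm H}$. $\blacksquare$

### C. Accuracy of the Hankel formula (Theorem 3)

Taking adjoints and reversing time shows that $\rho_p$ and $\gamma_{\rm H}$ are unchanged when $(p,T_i)$ is replaced by $(p',T_i^*)$. By Theorem 1 and Lemma 1, it suffices to compare $\rho_p$ with $\gamma_{\rm H}$ for $p\ge2$.

*Upper bound.* Let each $f^k$ vanish before $k$. Applying a single operator $\Gamma_c$ to $\sum_{k\in F}\epsilon_kf^k$ and using (4) twice gives, for every $c$ and every index set $F$,
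$$\|S((\Gamma_cf^k)_{k\in F})\|_p\le\beta^2\gamma_{\rm H}\|S((f^k)_{k\in F})\|_p . \tag{11}$$

The term $(\Gamma_kf^k)_t$ vanishes unless $0\le k-t<N$. For $0\le i<\lceil\log_2N\rceil$, put
$$Y^i_t=\Big(\sum_{k:\ 2^i\le k-t<2^{i+1}}|(\Gamma_kf^k)_t|^2\Big)^{1/2}.$$
Let $c$ be a multiple of $2^i$, and let $t\in[c-2^i,c)$. Every $k$ in this sum lies in $F_c=[c,c+2^{i+1})$ and satisfies $(\Gamma_kf^k)_t=(\Gamma_cf^k)_t$. Each $k$ lies in two of the sets $F_c$. By (11) and $p/2\ge1$,
$$\|Y^i\|_p^p\le(\beta^2\gamma_{\rm H})^p\sum_s\sum_c\Big(\sum_{k\in F_c}|f^k_s|^2\Big)^{p/2}\le(\sqrt2\beta^2\gamma_{\rm H})^p\|S(f)\|_p^p .$$
The terms with $k=t$ satisfy
$$\sum_t|(\Gamma_tf^t)_t|^p\le\gamma_{\rm H}^p\sum_k\|f^k\|_p^p\le\gamma_{\rm H}^p\|S(f)\|_p^p.$$
The triangle inequality in $\ell_{p/2}$ now gives $\rho_p^2\le\beta^4(2\lceil\log_2N\rceil+1)\gamma_{\rm H}^2$.

*Lower bound.* Let $p>2$, $d=1$ and $m=N$. Let $T_0,\dots,T_{N-1}$ be orthogonal vectors with $|T_i|^2=1/(i+1)$. For $a\ge0$,
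$$|(\Gamma_0w)_{-a}|^2\le\sum_{b\ge0}\frac{w_b^2}{a+b+1}.$$
The Hilbert matrix has norm $\pi/\sin(\pi/r)$ on $\ell_r$ for $1<r<\infty$ [20, Ch. IX]. With $r=p/2$, this gives $\gamma_{\rm H}^2\le\pi/\sin(2\pi/p)$.

Now let $f^k$ be the unit impulse at time $k$, for $0\le k<2N$. Then $\|S(f)\|_p=(2N)^{1/p}$, while for $0\le t<N$,
$$S((\Gamma_kf^k)_k)_t^2=\sum_{i<N}\frac1{i+1}\ge\ln N .$$
Hence $\rho_p\ge2^{-1/p}\sqrt{\ln N}$. $\blacksquare$

### D. The explicit controller (Theorem 4)

Let $n_j$ be the number of nonzero samples of $w^j$, so that $\sum_j2^{jp}n_j\le2^p\|w\|_p^p$. The error of (6) is the finite sum $e=\sum_je^j$, where
$$e^j=\operatorname{sat}_{2^j\kappa}(\operatorname{dz}_\tau(y+z))-y,\qquad y=Tw^j,\quad z=(L-T)w^j,\quad\tau=2^j\sigma^2/\kappa .$$
We have $\|y\|_\infty\le2^j\kappa$ and $\|y\|_1\le2^j\kappa n_j$. By (3), $\|z\|_2^2\le4^j\sigma^2n_j$.

Both nonlinearities are 1-Lipschitz, and the saturation fixes $y_t$. So $|e^j_t|\le|\operatorname{dz}_\tau(y_t+z_t)-y_t|$, which gives the two bounds
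$$|e^j_t|\le|z_t|+\min(|y_t|,\tau),\qquad |e^j_t|\le2|y_t|+(|z_t|-\tau)_+ .$$
Using $\min(|y_t|,\tau)^2\le\tau|y_t|$ and $(|z_t|-\tau)_+\le|z_t|^2/\tau$, we obtain
$$\|e^j\|_1\le3\cdot2^j\kappa n_j,\qquad\|e^j\|_2\le2^{j+1}\sigma\sqrt{n_j},\qquad\|e^j\|_\infty\le2^{j+1}\kappa . \tag{12}$$

Define
$$(r_0,r_1,a,b)=\begin{cases}(1,\ 2,\ \kappa^2/\sigma^2,\ \sigma^2/\kappa),&p<2,\\(2,\ 2p,\ \sigma^2/\kappa^2,\ \kappa),&p>2 .\end{cases}$$
Then $r_0<p<r_1$ and $ab^p=(\sigma^{1-\theta}\kappa^\theta)^p$. By (12), the numbers $\zeta^j_t=|e^j_t|/(3b\,2^j)$ satisfy
$$\sum_t(\zeta_t^j)^r\le an_j\qquad\text{for }r\in\{r_0,r_1\}.$$

Define $s_t\ge0$ by $s_t^p=\sum_j2^{jp}\big((\zeta^j_t)^{r_0}+(\zeta^j_t)^{r_1}\big)$. Then $\zeta^j_t\le(2^{-j}s_t)^{p/r}$ for both values of $r$. If $s_t=0$, all the $\zeta_t^j$ vanish. Otherwise,
$$\sum_j2^j\zeta^j_t\le s_t\sum_j\min\big\{(2^{-j}s_t)^{p/r_0-1},(2^{-j}s_t)^{p/r_1-1}\big\}\le C_ps_t ,$$
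because the two exponents have opposite signs, so the sum is bounded by two geometric series. Finally,
$$\|e\|_p^p\le(3bC_p)^p\sum_ts_t^p\le2a(3bC_p)^p\sum_j2^{jp}n_j\le2(6C_p)^p\,ab^p\,\|w\|_p^p .\qquad\blacksquare$$

### E. The other exponents (Proposition 1)

For $p=1$, the norm of $T$ is attained on an impulse, and $T$ agrees with $\Gamma_k$ on impulses at time $k$. For $q=\infty$, it suffices to note that $(Tw)_k=(\Gamma_kw)_k$.

Let $1<p<q<\infty$ and $\|w\|_p=1$. Choose $k$ so that $\|\mathbf 1_{<k}w\|_p^p$ and $\|\mathbf 1_{>k}w\|_p^p$ are both at most $1/2$. Write
$$Tw=\Gamma_kw+T\mathbf 1_{<k}w+\mathbf 1_{>k}T\mathbf 1_{>k}w .$$
The last two terms have disjoint supports. Therefore $\gamma_{\rm lqr}\le\gamma_{\rm H}+2^{1/q-1/p}\gamma_{\rm lqr}$. Since $\gamma_{\rm lqr}\le\kappa<\infty$, the claim follows. $\blacksquare$

## VI. Conclusions

The linearity of the regret-optimal controller depends on the use of energy. For $p=q\notin\{1,2,\infty\}$, the optimal gain is governed by a square function of the Hankel operators. In that range linear controllers can be suboptimal by an unbounded factor, and dead zones and saturations already give an unbounded improvement on them.

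Two questions remain open. For memory $N$, we have placed the worst ratio $\gamma_{\rm lin}/\gamma_{\rm opt}$ between $(\log N)^{1-\theta/2-\varepsilon}$ and $\log N$, up to constants, but have not determined its exact exponent. We also do not know whether a controller as simple as (6) comes within a constant factor of $\gamma_{\rm opt}$ on every plant.

## Appendix: State-Space Calculations

*Derivation of (1).* Let $\eta_t=\sum_{i\ge0}(A_K^*)^iPB_ww_{t+i}$, so that $\eta_t=PB_ww_t+A_K^*\eta_{t+1}$. We claim that
$$V_t(x)=x^*Px+2x^*A_K^*\eta_t+c_t$$
for constants $c_t$. This holds after the disturbance has ended. If it holds at $t+1$, the stage cost plus $V_{t+1}(x_{t+1})$ is a quadratic in $u_t$ with leading matrix $H$ and minimizer $-K_{\rm lqr}x_t-H^{-1}B_u^*\eta_t$. Its minimum has the claimed form, and its excess over the minimum is (1). $\blacksquare$

*Proof of Lemma 1.* Take state blocks $x^0,\dots,x^{N-1}\in\mathbb R^m$, with
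$$x^0_{t+1}=u_t+b_0w_t,\qquad x^i_{t+1}=x^{i-1}_t+b_iw_t\quad(1\le i<N).$$
This plant is controllable. The matrix $P=\operatorname{diag}(NI,(N-1)I,\dots,I)$ satisfies $P=I+A^*PA$ and $B_u^*PA=0$. Since $A$ is nilpotent, $P$ is the stabilizing Riccati solution, with $K_{\rm lqr}=0$ and $H=(N+1)I$. Hence
$$T_i=-\frac{N-i}{\sqrt{N+1}}\,b_i\quad(i<N),\qquad T_i=0\quad(i\ge N),$$
and the $b_i$ can be chosen to give any prescribed coefficients. $\blacksquare$

## References

[1] O. Sabag, S. Lale, G. Goel and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244.

[2] Z. Nehari, "On bounded bilinear forms," *Ann. of Math.*, vol. 65, 1957.

[3] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *ICML*, 2020.

[4] A. Didier, J. Sieber and M. N. Zeilinger, "A system level approach to regret optimal control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[5] T. Kargin, J. Hajar, V. Malik and B. Hassibi, "Infinite-horizon distributionally robust regret-optimal control," *ICML*, 2024.

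[6] J. Liu and P. Seiler, "Regret of $H_\infty$ preview controllers," arXiv:2602.01420.

[7] Y. Polatov and O. Sabag, "Regret-optimal control for finite-state systems," arXiv:2604.23760.

[8] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

[9] M. A. Dahleh and J. S. Shamma, "Rejection of persistent bounded disturbances: Nonlinear controllers," *Syst. Control Lett.*, vol. 18, 1992.

[10] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[11] L. Arnold, C. Le Merdy and S. Zadeh, "Hankel operators on $L^p(\mathbb R_+)$ and their $p$-completely bounded multipliers," arXiv:2301.09481.

[12] J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

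[13] D. J. Foster, A. Rakhlin and K. Sridharan, "ZigZag: A new approach to adaptive online learning," *COLT*, 2017.

[14] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, vol. 157–158, 1988.

[15] L. Weis, "Operator-valued Fourier multiplier theorems and maximal $L_p$-regularity," *Math. Ann.*, vol. 319, 2001.

[16] J. Bergh and J. Löfström, *Interpolation Spaces*. Springer, 1976.

[17] J. Yu and D. Ho, "Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach," *ACC*, 2020.

[18] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Relat. Fields*, vol. 99, 1994.

[19] M. Christ and A. Kiselev, "Maximal functions associated to filtrations," *J. Funct. Anal.*, vol. 179, 2001.

[20] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.
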